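# Minimax Rates and Full Covariance Recovery for Linear Systems with Multiplicative Noise from Multiple Trajectory Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Gravell, He, Johansson and Summers estimate a linear system with multiplicative noise from $n_r$ trajectories of length $\ell$. For bounded systems they obtain the error $O(\sqrt{\ell\log(\ell/\delta)/n_r})$, with the noise covariance determined only up to an equivalence class. This paper improves both the bound and the object that is recovered. If the noise has finite fourth moments, the nominal matrices and the equivalence class are estimated with spectral-norm errors of order $\sqrt{(n+\log(1/\delta))/(n_r\lambda_1)}$ and $\sqrt{(n^2+\log(1/\delta))/(n_r\lambda_2)}$. Here $n$ is the state dimension, and the excitation levels $\lambda_1,\lambda_2$ are nondecreasing in $\ell$. For well-conditioned Gaussian noise, matching lower bounds hold under every input design. The $n^2\times n^2$ covariance matrix itself is then recovered at rate $n_r^{-1/2}$ by a semidefinite program, provided that its rank is at most $cn^2$ and its range avoids a set of subspaces of measure $e^{-cn^2}$. Neither the rank nor the range has to be known, and the order $n^2$ is best possible.

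## 1 Introduction

In a linear system with multiplicative noise, the coefficient matrices are drawn afresh at every step. Such models describe unreliable channels, randomly changing networks and uncertain physical parameters. The mean of the coefficients gives the nominal dynamics. Their covariance tells how many sources of randomness act on the system and where they enter.

Xing et al. (2021) posed the problem of estimating both quantities from independent trajectories. Their algorithm averages the trajectories and fits the resulting moment sequences by least squares. When the noise, inputs and initial states are bounded, their Theorems 2 and 3 give the error $O(\sqrt{\ell\log(\ell/\delta)/n_r})$ with probability $1-\delta$. This bound applies to the nominal matrices and to a reduced matrix that represents an equivalence class of covariances.

Two questions remain. The first is how much data the problem requires. The bound above excludes Gaussian noise, and its hidden constants involve a worst-case bound on the state, which can grow geometrically with $\ell$. The second is whether the covariance itself can be estimated. The reduced matrix discards about half of its degrees of freedom. Xing et al. show that a positive definite state-noise covariance is never determined when $n\ge2$, and they restore uniqueness by assuming one known linear constraint for each missing degree of freedom.

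### 1.1 Related Work

Di and Lamperski (2021) give confidence sets for least-squares estimates from one trajectory. Coppens and Patrinos (2022) estimate the second-moment operator from independent transitions, with data-driven confidence bounds and optional prior knowledge of the noise directions. Liu and Wang (2026) treat continuous-time systems driven by one Brownian motion and recover the diffusion matrices up to sign, asymptotically. Their setting is a rank-one counterpart of our recovery problem. To our knowledge, this literature contains neither matching dimension-dependent bounds nor a recovery guarantee for covariances of large rank with unknown range. Kanakeri and Mitra (2025) handle heavy tails with multiple trajectories when the noise is additive.

Regressing first the states and then the squared residuals is due to Nicholls and Quinn (1981). Weighted estimators are also classical for random coefficient autoregressions (Prášková and Vaněček, 2011). Our regression step is a blockwise, matrix-valued variant of the projection estimator of Maronna and Yohai (1993). Its analysis follows the median-of-means method (Lugosi and Mendelson, 2019), in the Vapnik–Chervonenkis form of Depersin (2020).

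Our recovery proof uses a least-squares dual certificate, as in Candès and Recht (2009). That positive semidefiniteness alone can force uniqueness is known from phase retrieval (Demanet and Hand, 2014). Those results rely on random measurements, whereas our measurement map is fixed by the problem. It involves the partial transpose, whose effect on random matrices was studied by Aubrun (2012). The closest uniqueness result we know concerns sums of squares of forms in $n$ variables. Taveira Blomenhofer (2023) treats up to $n-1$ squares and reports evidence for order $n^2$.

### 1.2 Contributions

The paper makes three contributions.

1. The full covariance is identifiable for all but an exponentially small fraction of ranges, up to a rank that is a constant fraction of the maximum. Above another constant fraction it is almost never identifiable (Theorem 1).
2. Algorithm 1 satisfies finite-sample bounds with explicit dependence on dimension, confidence and excitation, and no extra logarithmic factors (Theorem 2). The hypotheses are weaker than those of Theorems 2 and 3 of Xing et al. The conclusion also covers the full covariance.
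3. The bounds for the nominal matrices and the equivalence class are optimal up to absolute constants. This holds locally for each input design (Theorem 3), and in the minimax sense over all adaptive experiments (Theorem 4).

For bounded noise, the algorithm consists of two least-squares fits followed by semidefinite programming. For unbounded noise it uses a median criterion, for which we do not give a polynomial-time solver.

### 1.3 Outline

Section 2 states the problem. Section 3 treats identifiability, the algorithm and its performance. Section 4 determines the sample complexity of a Gaussian benchmark, and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The smallest singular value is $s_{\min}$, and $[k]=\{1,\dots,k\}$. The space $\mathbb S^k$ of symmetric matrices carries the Frobenius inner product and is identified with $\mathbb R^{k(k+1)/2}$ through its standard orthonormal basis. The operator $\operatorname{vec}$ stacks columns. The letters $C,c$ denote positive absolute constants that may change from line to line. For $\delta\in(0,1)$ we put $L=\log(4/\delta)$.

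## 2 Problem Formulation

The system is
$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad m\le n.\tag{1}$$
The noise matrices $\bar A_t$ and $\bar B_t$ are centered and independent of each other, and their laws do not depend on $t$. The covariance matrices of $\operatorname{vec}\bar A_t$ and $\operatorname{vec}\bar B_t$ are $\Sigma_A$ and $\Sigma_B$.

Write $\Theta=[A\ B]$, $\bar\Theta_t=[\bar A_t\ \bar B_t]$ and $z_t=(x_t,u_t)$. We assume that $\bar\Theta_t$ is independent of $\mathcal F_t=\sigma(z_0,\dots,z_t)$. Inputs may be randomized and may use feedback. A *rollout* is a sample of $(z_0,\dots,z_{\ell-1},x_\ell)$.

**Problem.** From $n_r$ i.i.d. rollouts, estimate $\Theta$, $\Sigma_A$ and $\Sigma_B$.

## 3 Identification Algorithm Based on Normalized Regression and Semidefinite Projection

### 3.1 Conditional Moments and Identifiability

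Define
$$w_t=\frac{z_t}{\|z_t\|},\qquad y_t=\frac{x_{t+1}}{\|z_t\|},\qquad \phi_t=\frac{(x_tx_t^\top,\,u_tu_t^\top)}{\|z_t\|^2}\in\mathbb S^n\times\mathbb S^m,$$
all equal to zero when $z_t=0$. Then $\|w_t\|,\|\phi_t\|\le1$.

Let $p\in\{n,m\}$ and $N=np$. Partition $E\in\mathbb R^{N\times N}$ into $n\times n$ blocks $E_{kl}$, $k,l\in[p]$. For symmetric $E$, define $\Phi_E:\mathbb S^p\to\mathbb S^n$ by $\Phi_E(X)=\sum_{k,l}X_{kl}E_{kl}$. With $\xi_t=\bar\Theta_tw_t$ and $\Phi=[\Phi_{\Sigma_A}\ \Phi_{\Sigma_B}]$, system (1) gives
$$y_t=\Theta w_t+\xi_t,\qquad \mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E[\xi_t\xi_t^\top\mid\mathcal F_t]=\Phi\phi_t.\tag{2}$$
The reduced matrix $[\tilde\Sigma_A'\ \tilde\Sigma_B']$ of Xing et al. is the matrix of $\Phi$ in half-vectorization coordinates. Spectral norms in their coordinates and ours differ by a factor of at most $\sqrt2$.

The partial transpose $E^\sharp$ is defined by $(E^\sharp)_{kl}=E_{lk}$. It is a self-adjoint isometry that commutes with transposition. Put $\mathcal SE=(E+E^\sharp)/2$. Evaluating $\Phi_E$ on the orthonormal basis gives
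$$\|\Phi_E\|_F=\|\mathcal SE\|_F.\tag{3}$$
Thus second moments reveal exactly $\mathcal S\Sigma_A$ and $\mathcal S\Sigma_B$. The only further information we use is that a covariance is positive semidefinite. For a subspace $\mathcal U\subseteq\mathbb R^N$, set
$$\kappa(\mathcal U)=\sup\Big\{\frac{\|E\|_F}{\|\mathcal SE\|_F}:\ 0\ne E\in\mathbb S^N,\ v^\top Ev\ge0\text{ for all }v\perp\mathcal U\Big\}.$$
This quantity is nondecreasing in $\mathcal U$, and it equals one when $p=1$. By compactness, it is infinite exactly when some nonzero $E=-E^\sharp$ is positive semidefinite on $\mathcal U^\perp$.

**Proposition 1.** *Let $\Sigma\succeq0$ have range $\mathcal U$, with $\kappa(\mathcal U)<\infty$. Let $\hat\Psi:\mathbb S^p\to\mathbb S^n$ be linear. Then $\|\Phi_S-\hat\Psi\|_F$ attains its minimum over $S\succeq0$, and every minimizer $\hat\Sigma$ satisfies*
$$\|\hat\Sigma-\Sigma\|_F\le p\,\kappa(\mathcal U)\,\|\hat\Psi-\Phi_\Sigma\|_2.$$

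*Proof.* The convex cone $\{\Phi_S:S\succeq0\}$ is closed, because $\operatorname{tr}S=\operatorname{tr}\Phi_S(I)$. Projection onto it is nonexpansive, so $\|\Phi_{\hat\Sigma}-\Phi_\Sigma\|_F\le\|\hat\Psi-\Phi_\Sigma\|_F\le p\|\hat\Psi-\Phi_\Sigma\|_2$. The matrix $\hat\Sigma-\Sigma$ is positive semidefinite on $\mathcal U^\perp$. Now use (3). ∎

**Theorem 1 (Identifiability).** *Let $\mathcal U$ be uniformly distributed among the $r$-dimensional subspaces of $\mathbb R^N$, where $N=np$ and $r\ge1$.*

*(i) If $r\le n/2$, then $\kappa(\mathcal U)<\infty$ almost surely.*

*(ii) If $r\le cN$, and either $p=n$ or $p\ge C\log^3(2n)$, then $\kappa(\mathcal U)\le11\sqrt N$ with probability at least $1-e^{-cN}$.*

*(iii) If $rN-\binom r2>\binom{n+1}2\binom{p+1}2$, then almost every $\Sigma\succeq0$ of rank $r$ shares its value of $\Phi_\Sigma$ with a continuum of other positive semidefinite matrices of rank $r$. Under Gaussian noise, all of them generate the same data distribution in every experiment.*

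*Proof.* See Appendix B. ∎

**Remark 1.** Consider the usual model with $r$ scalar noise sources, $\bar A_t=\sum_{i\le r}\pi_{i,t}A_i$. If the directions $A_i$ are drawn once with i.i.d. standard Gaussian entries, their span is uniformly distributed. Part (ii) then applies for $r\le cn^2$, simultaneously for all variances and correlations of the sources. Part (iii) applies for $r>(1-1/\sqrt2+o(1))n^2$. Hence the largest number of sources for which $\Sigma_A$ is typically identifiable has order $n^2$.

**Remark 2.** Proposition 1 is deterministic, so it also applies to the output of the algorithm of Xing et al. When $\kappa$ is finite for both ranges, their consistency theorem, which needs only second moments, becomes a consistency theorem for $(\Sigma_A,\Sigma_B)$.

### 3.2 Algorithm Design

Both stages use the same regression step. Suppose that each rollout supplies regressors $f_t\in\mathbb R^d$ and responses $v_t\in\mathbb R^q$. For an odd integer $K$, divide the available rollouts into $K$ blocks of the largest possible common size $s$. Let $\bar G_j$ and $\bar H_j$ be the averages of $\sum_tf_tf_t^\top$ and $\sum_tv_tf_t^\top$ over block $j$. Define $\operatorname{Reg}_K(v,f)$ as a minimizer of
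$$J(\Psi)=\sup_{\|a\|=\|b\|=1}\ \operatorname*{median}_{j\in[K]}\ \frac{a^\top(\bar H_j-\Psi\bar G_j)b}{b^\top\bar G_jb}.\tag{4}$$
A ratio with zero denominator is read as zero, and the output is zero if no minimizer exists. If $K=1$ and $\bar G_1$ is invertible, the output is the least-squares solution $\bar H_1\bar G_1^{-1}$.

**Algorithm 1.** The inputs are the rollouts and two odd integers $K_1,K_2$.

1. Compute $w_t,y_t,\phi_t$, and form two disjoint groups of $\lfloor n_r/2\rfloor$ rollouts.
2. On the first group, compute $\hat\Theta=\operatorname{Reg}_{K_1}(y,w)$.
3. On the second group, compute $\hat\xi_t=y_t-\hat\Theta w_t$ and $\hat\Phi=[\hat\Phi_A\ \hat\Phi_B]=\operatorname{Reg}_{K_2}(\hat\xi\hat\xi^\top,\phi)$.
4. Obtain $\hat\Sigma_A$ and $\hat\Sigma_B$ from $\hat\Phi_A$ and $\hat\Phi_B$ as in Proposition 1.

### 3.3 Finite-Sample Analysis

Let $\mathbf G_1=\sum_{t<\ell}w_tw_t^\top$, $\mathbf G_2=\sum_{t<\ell}\phi_t\phi_t^\top$ and $\lambda_i=\lambda_{\min}(\mathbb E\mathbf G_i)$. Extending the rollouts cannot decrease $\lambda_i$.

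**Assumption 1.** For $i=1,2$ there are $\gamma_i>0$ and $h_i\ge1$ such that $\mathbb E\min\{b^\top\mathbf G_ib,\ h_i\gamma_i\}\ge\gamma_i$ for all unit vectors $b$.

**Assumption 2.** There are $\sigma>0$ and $\tau\ge\sigma^2$ such that, for all unit vectors $a,w$ and all $X\in\mathbb S^n$,
$$\mathbb E(a^\top\bar\Theta_tw)^2\le\sigma^2,\qquad \operatorname{Var}(w^\top\bar\Theta_t^\top X\bar\Theta_tw)\le\tau^2\|X\|_F^2.$$

Assumption 2 holds for some $\sigma,\tau$ whenever the noise has finite fourth moments. For Gaussian noise one can take $\tau=\sqrt2\sigma^2$.

Assumption 1 follows from the excitation condition of Xing et al. They require full row rank of two matrices $\mathbf Z$ and $\mathbf D$. The columns of $\mathbf Z$ are the means $\mathbb Ez_t$, and those of $\mathbf D$ are the half-vectorized pairs $(\mathbb Ex_tx_t^\top,\mathbb Eu_tu_t^\top)$.

**Proposition 2.** *If $\lambda_1,\lambda_2>0$, then Assumption 1 holds with $(\gamma_i,h_i)=(\lambda_i,\ell/\lambda_i)$. This is the case whenever $\mathbf Z$ and $\mathbf D$ have full row rank.*

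*Proof.* The first claim follows from $b^\top\mathbf G_ib\le\ell$. If $b^\top\mathbb E\mathbf G_1b=0$, then $b^\top z_t=0$ almost surely for all $t$, and taking expectations gives $b^\top\mathbf Z=0$. In the same way, a null vector of $\mathbb E\mathbf G_2$ gives a linear dependence among the rows of $\mathbf D$. ∎

**Theorem 2 (Finite-sample bounds).** *There are absolute constants $C_0,C$ with the following property. Suppose that Assumptions 1 and 2 hold, that $K_i$ is the least odd integer above $C_0(n^i+L)$, and that*
$$n_r\ge C\max\{h_1(n+L),\ h_2(n^2+L),\ \ell L/\gamma_1^2\}.\tag{5}$$
*Then, with probability at least $1-\delta$,*
$$\|\hat\Theta-\Theta\|_2\le\varepsilon_1:=C\sigma\sqrt{\frac{n+L}{n_r\gamma_1}},\qquad \|\hat\Phi-\Phi\|_2\le\varepsilon_2:=C\tau\sqrt{\frac{n^2+L}{n_r\gamma_2}},\tag{6}$$
$$\|\hat\Sigma_A-\Sigma_A\|_F\le n\,\kappa(\operatorname{range}\Sigma_A)\,\varepsilon_2,\qquad \|\hat\Sigma_B-\Sigma_B\|_F\le m\,\kappa(\operatorname{range}\Sigma_B)\,\varepsilon_2.\tag{7}$$
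*If $\|\bar\Theta_t\|_2\le\sigma$ almost surely, the same statement holds for $K_1=K_2=1$, with $\tau=\sigma^2$ and $(\gamma_i,h_i)=(\lambda_i,\ell/\lambda_i)$.*

*Proof.* See Appendix C. ∎

**Remark 3.** By Proposition 2, the least-squares version applies to every system and input design covered by Theorems 2 and 3 of Xing et al. The factor $\ell\log(\ell/\delta)$ and the hidden constants are replaced by (6). No stability condition is needed, and no moment of the states or inputs enters. For the ranges in Theorem 1(ii), bound (7) gives $\|\hat\Sigma_A-\Sigma_A\|_F\le11n^2\varepsilon_2$. This does not depend on the smallest nonzero eigenvalue of $\Sigma_A$. We do not claim that the factor $n^2$ is optimal.

### 3.4 Lower Bounds

The next result shows that (6), with $\gamma_i=\lambda_i$, has the right dependence on each of its parameters.

**Theorem 3 (Local optimality).** *Fix a system with arbitrary $\Theta$ and Gaussian noise, where the eigenvalues of $\Sigma_A$ and $\Sigma_B$ lie in $[\sigma^2/2,\sigma^2]$. Fix an initial distribution and an input rule. Let $i\in\{1,2\}$, $\delta\le1/8$, $\lambda_i>0$ and $n_r\ge\ell(n^i+L)/\lambda_i$. Put*
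$$\varepsilon=c\,\sigma^i\sqrt{\frac{n^i+L}{n_r\lambda_i}}.$$
*For every estimator of $\Theta$ (if $i=1$) or of $\Phi$ (if $i=2$), there is a Gaussian system on which its spectral-norm error is at least $\varepsilon/4$ with probability greater than $\delta$. The matrices $\Theta,\Sigma_A,\Sigma_B$ of this system are within $\varepsilon$ of the fixed ones in spectral norm.*

*Proof.* See Appendix D. ∎

## 4 Sample Complexity of a Gaussian Benchmark

Let $\mathcal G$ be the class of systems with Gaussian noise, $\|\Theta\|_2\le1$, and all eigenvalues of $\Sigma_A,\Sigma_B$ in $[1/(2n),2/n]$. With this scaling, the noise matrices and $\Phi$ have spectral norms of order one.

Let $\varsigma_t$ be uniform on the unit sphere of $\mathbb R^m$ and let $\iota_t$ be uniform on $\{0,1\}$, all drawn independently. Use the design
$$x_0=0,\qquad u_0=\varsigma_0,\qquad u_t=\iota_t\|x_t\|\varsigma_t\quad(t\ge1).\tag{8}$$

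**Theorem 4 (Minimax rates).** *Let $\ell\ge2$, $\delta\le1/8$, $n_r\ge Cn^2L$ and $T=n_r\ell$.*

*(i) For every system in $\mathcal G$, Algorithm 1 with design (8) and the block numbers of Theorem 2 satisfies, with probability at least $1-\delta$,*
$$\|\hat\Theta-\Theta\|_2\le C\sqrt{\frac{n+L}{T}},\qquad \|\hat\Phi-\Phi\|_2\le C\sqrt{\frac{n^2+L}{T}}.$$

*(ii) No estimator satisfies either bound with $c$ in place of $C$, with probability $1-\delta$ throughout $\mathcal G$. This remains true if the experimenter may choose both the state and the input adaptively before each of the $T$ transitions.*

*Proof.* See Appendix E. ∎

At fixed confidence, order $n^2/\varepsilon^2$ transitions are therefore necessary and sufficient to estimate $\Phi$ within a small $\varepsilon$. The matrix of $\Phi$ has order $n^4$ entries.

## 5 Conclusion and Future Work

We obtained optimal spectral-norm rates for multiple-trajectory identification, assuming only four moments of the noise. We also showed that the equivalence class of the covariance typically reduces to one point, which can be stably recovered, up to ranks of order $n^2$. Open problems include the exact constant in this rank threshold, the best dimension factor in (7), and a polynomial-time estimator that attains (6) under Assumption 2 alone.

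## Appendix A. Basic Inequalities

We use the following known results.

**(F1) Maurey–Pisier inequality** (Pisier, 1986). Let $F$ be a Lipschitz map from $\mathbb R^k$ to a finite-dimensional normed space. For independent standard Gaussian vectors $g,g'$,
$$\mathbb E\|F(g)-\mathbb EF(g)\|\le\tfrac\pi2\,\mathbb E\|DF(g)[g']\|.$$

**(F2) Gaussian matrices** (Bandeira, Boedihardjo and van Handel, 2023). Let $X$ be a centered $k\times k$ matrix with jointly Gaussian entries. Then
$$\mathbb E\|X\|_2\le C\big(\|\mathbb EXX^\top\|_2^{1/2}+\|\mathbb EX^\top X\|_2^{1/2}+\|\operatorname{Cov}(\operatorname{vec}X)\|_2^{1/2}\log^{3/2}k\big).$$

**(F3) Nets and Gaussian concentration** (Davidson and Szarek, 2001; Vershynin, 2018).

- The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points.
- The expected largest modulus of $M\ge2$ centered Gaussians of variance at most one is at most $C\sqrt{\log M}$.
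- Consider a centered Gaussian bilinear or trilinear form on spaces of total dimension $k$, with variance at most one at unit vectors. Its expected supremum over unit vectors is at most $C\sqrt k$.
- A standard Gaussian $k\times l$ matrix $G$ satisfies $\mathbb E\|G\|_2\le\sqrt k+\sqrt l$. For $k\ge l$, also $\mathbb P\{s_{\min}(G)<\sqrt k-\sqrt l-t\}\le e^{-t^2/2}$.
- The $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$.

**(F4) Martingales** (Dubins and Savage, 1965). Let $S$ be a finite sum of martingale differences, and let $V$ be the sum of their conditional variances. Then $\mathbb P\{S\ge\alpha+\beta V\}\le1/(1+\alpha\beta)$ for $\alpha,\beta>0$.

**(F5) Uniform frequencies.** Let $\pi_1,\dots,\pi_K$ be i.i.d. random polynomials of degree at most four in $k\le K$ variables. Outside an event of probability $8(32eK/k)^ke^{-K/3200}$, the fraction of $j$ with $\pi_j(v)>0$ is within $1/10$ of $\mathbb P\{\pi_1(v)>0\}$ for every $v$. This combines the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) with Warren's bound on sign patterns (see Goldberg and Jerrum, 1995). The exceptional probability is at most $\delta/4$ when $K\ge C(k+L)$.

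**(F6) Matrix Chernoff bound** (Tropp, 2015). Take $s$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Their average has spectrum in $[1/2,3/2]$ with probability at least $1-2de^{-s/(12R)}$.

**(F7) Information inequalities.** Let $\mathcal K=\mathrm{KL}(\mu\|\nu)$. The Pinsker, Bretagnolle–Huber, Donsker–Varadhan and data-processing inequalities give, for events $\mathcal E$ and bounded functions $F$,
$$\mathrm{TV}(\mu,\nu)\le\sqrt{\mathcal K/2},\qquad \mu(\mathcal E)+\nu(\mathcal E^c)\ge\tfrac12e^{-\mathcal K},$$
$$\mathbb E_\mu F\le\mathcal K+\log\mathbb E_\nu e^F,\qquad \mathcal K\ge\mu(\mathcal E)\log\frac1{\nu(\mathcal E)}-\log2.$$
If $\mu,\nu$ are Gaussian with equal means and covariances $S',S$, then $\mathcal K\le\frac12\sum_j(\beta_j-1)^2/\beta_j$, where $\beta_j$ are the eigenvalues of $S^{-1}S'$.

## Appendix B. Proof of Theorem 1

Take $\mathcal U$ to be the range of a standard Gaussian matrix $G\in\mathbb R^{N\times r}$.

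### B.1 Parts (i) and (iii)

Let the symmetric matrix $E=-E^\sharp$ be positive semidefinite on $\mathcal U^\perp$. Its diagonal blocks vanish, and $\Omega=E_{kl}$ is antisymmetric for $k\ne l$. Let $G_k,G_l$ be the corresponding $n\times r$ blocks of $G$. Since $2r\le n$, the matrix $[G_k\ G_l]$ has rank $2r$ almost surely.

The quadratic form $(y,y')\mapsto y^\top\Omega y'$ is nonnegative on
$$\mathcal V=\{(y,y'):G_k^\top y+G_l^\top y'=0\}.$$
Given $(y,y')\in\mathcal V$, choose $v$ with $G_k^\top v=G_k^\top y$ and $G_l^\top v=G_l^\top y'$. Then $(y,y')$ is the sum of $(v,v)$, $(y-v,0)$ and $(0,y'-v)$. These three vectors lie in $\mathcal V$ and are zeros of the form. The zeros of a semidefinite form make up a subspace, so the form vanishes on $\mathcal V$.

Every $y$ has a partner $y'$ with $(y,y')\in\mathcal V$, and any element of $\ker G_l^\top$ may be added to $y'$. Hence $\Omega$ vanishes on $\ker G_l^\top$. By symmetry it vanishes on $\ker G_k^\top$. These kernels span $\mathbb R^n$, so $E=0$. This proves (i).

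The positive semidefinite matrices of rank $r$ form a connected analytic manifold of dimension $rN-\binom r2$. The map $\Sigma\mapsto\Phi_\Sigma$ takes values in a space of dimension $\binom{n+1}2\binom{p+1}2$. Its differential has locally constant rank outside a null set. There, under the hypothesis of (iii), the constant rank theorem gives fibers of positive dimension. For Gaussian noise, (2) determines the transition law. This proves (iii).

### B.2 A certificate for part (ii)

Let $P$ be the orthogonal projector onto $\mathcal U$ and put $Q=I-P$. On $\mathbb R^{N\times N}$ define the orthogonal projector $\mathcal PX=X-QXQ$ and the isometry $\mathcal JX=X^\sharp$. Whenever $\|\mathcal{PJP}\|_2\le1/2$, define
$$Z=(\mathrm{Id}+\mathcal{PJP})^{-1}P,\qquad \zeta=\|Z^\sharp\|_2.$$
Then $Z$ is symmetric, and
$$Z=P-\mathcal P(Z^\sharp),\qquad QZQ=0,\qquad \|Z\|_F\le2\sqrt r,\qquad \|Z\|_2\le1+2\zeta.\tag{9}$$

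**Lemma 1.** *If $\|\mathcal{PJP}\|_2\le1/2$ and $\zeta\le1/2$, then $\kappa(\mathcal U)\le11\sqrt N$.*

*Proof.* The matrix $Y=I-Z-Z^\sharp$ satisfies $Y=Y^\sharp$, and (9) gives $\mathcal PY=0$. Thus $Y=Q-QZ^\sharp Q$, so $Q/2\preceq Y\preceq3Q/2$. Suppose that $E_0=QEQ\succeq0$. Then
$$\tfrac12\|E_0\|_F\le\tfrac12\operatorname{tr}E_0\le\langle Y,E\rangle=\langle Y,\mathcal SE\rangle\le\tfrac32\sqrt N\|\mathcal SE\|_F.$$
For $E_1=\mathcal PE$ we have $\|\mathcal SE_1\|_F^2=\frac12(\|E_1\|_F^2+\langle E_1,E_1^\sharp\rangle)\ge\frac14\|E_1\|_F^2$. Hence $\|E_1\|_F\le2\|\mathcal SE\|_F+2\|E_0\|_F$. It follows that $\|E\|_F\le(2+9\sqrt N)\|\mathcal SE\|_F$. ∎

The main difficulty is to bound $\zeta$, since $Z$ depends on $G$ through an operator inverse. We will bound the derivative of $Z^\sharp$ in terms of $\zeta$ and of the auxiliary norm
$$\|X\|_\otimes=\sup\{\|X(x\otimes y)\|:\ x\in\mathbb R^p,\ y\in\mathbb R^n,\ \|x\|=\|y\|=1\}.$$
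Two applications of (F1) then give a closed system of inequalities.

**Lemma 2.** *For symmetric $X$ and any $W$, both $\|(XW)^\sharp\|_2$ and $\|(WX)^\sharp\|_2$ are at most $\|X\|_\otimes\|W\|_F$.*

*Proof.* Write unit vectors $a,b\in\mathbb R^N$ through singular value decompositions, as $a=\sum_i\alpha_ix_i\otimes y_i$ and $b=\sum_j\beta_jx_j'\otimes y_j'$. Then
$$(ab^\top)^\sharp=\sum_{i,j}\alpha_i\beta_j(x_j'\otimes y_i)(x_i\otimes y_j')^\top.$$
The vectors $x_i\otimes y_j'$ are orthonormal, so $\|X(ab^\top)^\sharp\|_F\le\|X\|_\otimes$. Now use $a^\top(XW)^\sharp b=\langle W,X(ab^\top)^\sharp\rangle$. The second bound follows by transposition. ∎

Set $\rho=r/N$ and
$$\vartheta(G)=\max\{\|\mathcal{PJP}\|_2,\ \|P\|_\otimes,\ 1-s_{\min}(G)/\sqrt N\}.$$
We may assume $p\ge C\log^3(2n)$. Indeed, if $p=n$, this follows from $1\le r\le cn^2$ for small $c$.

**Lemma 3.** *With probability at least $3/4$, $\vartheta\le C(\sqrt\rho+p^{-1/2})$.*

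*Proof.* Index the entries of $G$ as $G_{kai}$, with $k\in[p]$, $a\in[n]$ and $i\in[r]$. Define
$$H_{li,kj}=\sum_aG_{kai}G_{laj},\qquad H'_{bi,aj}=\sum_kG_{kai}G_{kbj}.$$
For $V,W\in\mathbb R^{N\times r}$, expanding the products gives
$$\langle GV^\top,(GW^\top)^\sharp\rangle=\sum_b\sum_{l,i,k,j}V_{lbi}H_{li,kj}W_{kbj},$$
$$\langle GV^\top,(WG^\top)^\sharp\rangle=\sum_l\sum_{b,i,a,j}V_{lbi}H'_{bi,aj}W_{laj}.$$
Any $X$ in the range of $\mathcal P$ equals $PX+QXP$. It can therefore be written as $GV^\top+WG^\top$ with $\|V\|_F+\|W\|_F\le\sqrt2\|X\|_F/s_{\min}(G)$. Consequently,
$$\|\mathcal{PJP}\|_2\le2s_{\min}(G)^{-2}\max\{\|H\|_2,\|H'\|_2\}.\tag{10}$$

We have $\mathbb EH=nI$. By (F1), $\mathbb E\|H-nI\|_2\le\pi\,\mathbb E\|\tilde H\|_2$, where $\tilde H_{li,kj}=\sum_aG'_{kai}G_{laj}$ and $G'$ is an independent copy of $G$. Let $G_{(p)},G_{(r)},G_{(n)}$ be the flattenings of the array $G$ with $p$, $r$ and $n$ rows. Given $G$, the three square roots in (F2) for $\tilde H$ equal $\sqrt p\|G_{(p)}\|_2$, $\sqrt r\|G_{(r)}\|_2$ and $\|G_{(n)}\|_2$. Thus (F3) gives
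$$\mathbb E\|H\|_2\le n+C\big[p+r+\sqrt{Nr}+(\sqrt n+\sqrt{pr})\log^{3/2}(2n)\big].$$
The same bound holds for $H'$, with $n$ and $p$ exchanged outside the logarithm. Since $\log^3(2n)\le p\le n$, both expectations are at most $C(n+\sqrt{Nr})$.

Next, $\|P\|_\otimes\le s_{\min}(G)^{-1}\sup_{x,y}\|G^\top(x\otimes y)\|$. By (F3), this supremum has mean at most $C\sqrt{n+r}$. Finally, $s_{\min}(G)\ge\sqrt N-\sqrt r-3$ with probability at least $0.98$. Markov's inequality and (10) complete the proof. ∎

**Lemma 4.** *Let dots denote derivatives along a path $G(t)$ in $\{\vartheta<1/2\}$. Then $\|\dot P\|_F\le3\|\dot G\|_F/\sqrt N$, and $|\dot\vartheta|\le12\|\dot G\|_F/\sqrt N$ wherever this derivative exists. Moreover,*
$$\|\dot Z\|_F\le12(1+\zeta)\|\dot P\|_F,\tag{11}$$
$$\|\dot Z^\sharp\|_2\le\big(28\vartheta(1+\zeta)+2\|Z\|_\otimes\big)\|\dot P\|_F.\tag{12}$$

*Proof.* The first bound follows from $\dot P=Q\dot GG^\dagger+(Q\dot GG^\dagger)^\top$, whose two terms are orthogonal, and from $s_{\min}(G)\ge\sqrt N/2$. Since $\dot{\mathcal P}X=\dot PXQ+QX\dot P$, the derivative of $\mathcal{PJP}$ has norm at most $4\|\dot P\|_F$. This gives the bound on $\dot\vartheta$.

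Differentiating the definition of $Z$ gives
$$(\mathrm{Id}+\mathcal{PJP})\dot Z=\dot P-\dot{\mathcal P}(Z^\sharp)-\mathcal{PJ}\dot{\mathcal P}(Z).$$
By (9), the right side has Frobenius norm at most $(3+6\zeta)\|\dot P\|_F$. This proves (11).

Differentiating $QZQ=0$ gives $Q\dot ZQ=\dot PZQ+QZ\dot P$. Therefore
$$\dot Z=P(\dot Z-Z\dot P)+(Q\dot Z-\dot PZ)P+Z\dot P+\dot PZ.$$
Apply Lemma 2 with $X=P$ to the first two terms and with $X=Z$ to the last two. Together with (9) and (11), this proves (12). ∎

### B.3 Completion of part (ii)

Let $\epsilon\le1/8$ be an absolute constant, to be chosen below. Put $\chi=\min\{1,(2-\vartheta/\epsilon)_+\}$ and $F=\chi Z$, with $F=0$ where $\vartheta\ge2\epsilon$. By Lemma 4 and (9), $F$ is Lipschitz in $G$, and $\chi$ has Lipschitz constant at most $12/(\epsilon\sqrt N)$. Define the finite numbers
$$\mathsf a=\mathbb E[\chi\zeta],\qquad \mathsf b=\mathbb E\|F\|_\otimes.$$

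*Symmetry.* Let $O=O_1\otimes O_2$ with $O_1,O_2$ orthogonal. Conjugation by $O$ commutes with $\mathcal J$. Replacing $G$ by $OG$ therefore preserves $\chi$ and replaces $F$ by $OFO^\top$. Such matrices $O$ span $\mathbb R^{N\times N}$, so $\mathbb EF$ and $\mathbb EF^2$ are multiples of $I$. Since $\|F\|_F\le2\sqrt r$, we obtain
$$\|(\mathbb EF)^\sharp\|_2\le2\sqrt\rho,\qquad \mathbb E\|Fv\|\le2\sqrt\rho\quad\text{for every unit }v.\tag{13}$$
In both applications of (F1) below, the derivative of the cutoff contributes at most
$$\mathbb E\big[|D\chi[G']|\,\|Z\|_F\big]\le24\sqrt\rho/\epsilon.\tag{14}$$

*Bound on $\mathsf b$.* Let $\mathcal N$ consist of the products $x\otimes y$ of points from two $1/4$-nets. Then $|\mathcal N|\le9^{2n}$ and $\|F\|_\otimes\le2\max_{v\in\mathcal N}\|Fv\|$. Apply (F1), in the maximum norm, to the map $G\mapsto(\chi\|Zv\|)_{v\in\mathcal N}$. Given $G$, the derivative of $\|Zv\|$ in direction $G'$ is a centered Gaussian. By (11), its standard deviation is at most $36(1+\zeta)/\sqrt N$. Using (13), (14), (F3) and $n/N=1/p$, we get
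$$\mathsf b\le C\sqrt\rho/\epsilon+Cp^{-1/2}(1+\mathsf a).\tag{15}$$

*Bound on $\mathsf a$.* Apply (F1) to $F^\sharp$ in the spectral norm. Fix $G$ with $\chi>0$ and unit vectors $a,b$. By (12), the Gaussian variable $a^\top(DZ[G'])^\sharp b$ has standard deviation at most $C(\epsilon(1+\zeta)+\|Z\|_\otimes)/\sqrt N$. By (F3), taking the supremum over $a,b$ costs a factor $C\sqrt N$. Hence
$$\mathsf a\le C\sqrt\rho/\epsilon+C\epsilon(1+\mathsf a)+C\mathsf b.\tag{16}$$

Inequalities (15) and (16) imply
$$\mathsf a\le C\big(\epsilon+p^{-1/2}+\sqrt\rho/\epsilon\big)(1+\mathsf a).$$
First choose $\epsilon$ small. Then choose the constants in (ii) so that the coefficient of $1+\mathsf a$ is at most $1/17$ and the bound of Lemma 3 is at most $\epsilon$. This gives $\mathsf a\le1/16$. By Markov's inequality and Lemma 3, the set $\mathcal E=\{\vartheta\le\epsilon,\ \zeta\le1/4\}$ has probability at least $1/2$.

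*Amplification.* Consider a segment of Frobenius length at most $\sqrt N/250$ that starts in $\mathcal E$. While $\vartheta<1/2$ and $\zeta\le1/2$, Lemma 4 shows that $\vartheta$ grows by at most $12/250$ and $\zeta$ by at most $54/250$. Both therefore stay below $1/2$ on the whole segment. Thus Lemma 1 applies throughout the $(\sqrt N/250)$-neighborhood of $\mathcal E$. By (F3), this neighborhood has probability at least $1-e^{-cN}$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 5.** *Consider i.i.d. rollouts in which $v_t=\Psi f_t+\eta_t+e_t$. Assume that $f_t,e_t$ are $\mathcal F_t$-measurable, with $\|f_t\|\le1$ and $\|e_t\|\le\beta$. Assume that $\eta_t$ is $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, has mean zero and covariance at most $\nu^2I$. Put $\mathbf G=\sum_tf_tf_t^\top$ and $\hat\Psi=\operatorname{Reg}_K(v,f)$. Each of the following bounds holds with probability at least $1-\delta/2$.*

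*(a) If $\mathbb E\min\{b^\top\mathbf Gb,h\gamma\}\ge\gamma>0$ for all unit $b$, $K\ge C(d+q+L)$ and $s\ge32h$, then*
$$\|\hat\Psi-\Psi\|_2\le C\nu/\sqrt{s\gamma}+C\beta\sqrt{\ell/\gamma}.$$

*(b) If $\|\eta_t\|\le\nu$, $\mathbb E\mathbf G\succeq\lambda I\succ0$, $K=1$ and $s\ge C(\ell/\lambda)(d+L)$, then*
$$\|\hat\Psi-\Psi\|_2\le C\nu\sqrt{(d+q+L)/(s\lambda)}+C\beta\sqrt{\ell/\lambda}.$$

*Proof.* Write $\bar H_j-\Psi\bar G_j=M_j+R_j$, where $M_j$ and $R_j$ are the block averages of $\sum_t\eta_tf_t^\top$ and $\sum_te_tf_t^\top$. For unit $a$ and any $b$, the Cauchy–Schwarz inequality gives
$$|a^\top R_jb|\le\beta\sqrt{\ell\,b^\top\bar G_jb}.\tag{17}$$

(a) Put $\varrho=\nu\sqrt{128/(s\gamma)}$. For unit $a,b$, call block $j$ bad if
$$b^\top\bar G_jb<\gamma/2\qquad\text{or}\qquad|a^\top M_jb|>\tfrac\varrho2\big(b^\top\bar G_jb+\gamma/2\big).$$
The variable $g=\min\{b^\top\mathbf Gb,h\gamma\}$ has variance at most $h\gamma\,\mathbb Eg\le h(\mathbb Eg)^2$. By Chebyshev's inequality, the first event has probability at most $4h/s\le1/8$.

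After concatenating the rollouts of the block, $S=s\,a^\top M_jb$ is a sum of martingale differences. Their conditional variances add up to $V\le\nu^2s\,b^\top\bar G_jb$. The second event implies $|S|>\varrho s\gamma/4+\varrho V/(2\nu^2)$. By (F4), its probability is at most $16\nu^2/(\varrho^2s\gamma)=1/8$.

Each event is a sign condition on a polynomial of degree at most four in $(a,b)$. Apply (F5) twice. With probability at least $1-\delta/2$, the fraction of bad blocks is at most $1/4+1/5<1/2$, simultaneously for all unit $a,b$.

On a good block, the ratio in (4) at the true $\Psi$ has modulus at most $\varrho'=\varrho+\beta\sqrt{2\ell/\gamma}$. Hence $J(\Psi)\le\varrho'$. For any other $\Psi'$, take $a,b$ to be top singular vectors of $\Psi-\Psi'$. Replacing $\Psi$ by $\Psi'$ raises the ratio on each good block by exactly $\|\Psi-\Psi'\|_2$. Hence
$$J(\Psi')\ge\|\Psi-\Psi'\|_2-\varrho'.$$
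Since $J$ is lower semicontinuous, it has a minimizer, and every minimizer is within $2\varrho'$ of $\Psi$.

(b) Let $\Gamma=\mathbb E\mathbf G$. Apply (F6) to $\Gamma^{-1/2}\mathbf G\Gamma^{-1/2}$. With probability at least $1-\delta/4$, we have $\Gamma/2\preceq\bar G_1\preceq3\Gamma/2$.

By Hoeffding's lemma, $\exp(\alpha s\,a^\top M_1b-\alpha^2\nu^2s\,b^\top\bar G_1b/2)$ has mean at most one for every $\alpha$. So, for unit $a$ and $b^\top\Gamma b=1$,
$$\mathbb P\{a^\top M_1b\ge x,\ \bar G_1\preceq3\Gamma/2\}\le e^{-sx^2/(3\nu^2)}.$$
A union bound over two $1/4$-nets gives $\|M_1\Gamma^{-1/2}\|_2\le C\nu\sqrt{(d+q+L)/s}$, at a further cost of $\delta/4$ in probability. Finally, $\hat\Psi-\Psi=(M_1+R_1)\bar G_1^{-1}$ and $\|\Gamma^{1/2}\bar G_1^{-1}\|_2\le2/\sqrt\lambda$. By (17), $\|R_1\bar G_1^{-1}\|_2\le\beta\sqrt{2\ell/\lambda}$. ∎

*Proof of Theorem 2.* In stage $i$ we have $d+q\le3n^i$. By (5), the block size satisfies the hypothesis of Lemma 5 and is at least $cn_r/K_i$. For the first stage, apply the lemma to (2) with $\nu=\sigma$ and $\beta=0$. This gives the first bound in (6).

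Condition on a first group of rollouts for which $\Delta=\Theta-\hat\Theta$ satisfies $\|\Delta\|_2\le\varepsilon_1$. In the second group, $\hat\xi_t\hat\xi_t^\top=\Phi\phi_t+\eta_t+e_t$, where
$$\eta_t=\xi_t\xi_t^\top-\Phi\phi_t+\xi_tw_t^\top\Delta^\top+\Delta w_t\xi_t^\top,\qquad e_t=\Delta w_tw_t^\top\Delta^\top.$$
Lemma 5(a) applies with $\nu=\tau+2\sigma\varepsilon_1$ and $\beta=\varepsilon_1^2$. For bounded noise, Lemma 5(b) applies with $\nu=2\sigma^2+2\sigma\varepsilon_1$ and the same $\beta$.

Since $\operatorname{tr}\mathbf G_1\le\ell$, we have $\gamma_1\le\lambda_1\le\ell/n$. The last condition in (5) then gives $n_r\gamma_1\ge nL$. Hence $\varepsilon_1\le C\sigma$ and $\nu\le C\tau$. The same condition gives
$$\beta\sqrt\ell\le C\sigma^2\frac{n+L}{\sqrt{n_rL}}\le C\tau\sqrt{\frac{n^2+L}{n_r}}.$$
This proves the second bound in (6). Proposition 1 gives (7). ∎

## Appendix D. Proof of Theorem 3

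Let $b$ be a unit eigenvector of $\mathbb E\mathbf G_i$ for the eigenvalue $\lambda_i$. We perturb the fixed system by a parameter $v\in\mathbb R^q$ with $\|v\|\le\varepsilon$. The hypothesis on $n_r$ gives $\varepsilon\le c\sigma^i/\sqrt\ell\le\sigma^i/4$.

- For $i=1$, take $q=n$ and $f_t=w_t$, and replace $\Theta$ by $\Theta+vb^\top$.
- For $i=2$, take $q=n(n+1)/2$ and $f_t=\phi_t$. Regard $v$ as an element of $\mathbb S^n$, and write $b=(b_A,b_B)\in\mathbb S^n\times\mathbb S^m$. Replace the covariances by $\Sigma_A+b_A\otimes v$ and $\Sigma_B+b_B\otimes v$. They remain positive definite, and $\Phi$ becomes $\Phi+vb^\top$.

Under the fixed system, the conditional covariance of $y_t$ is at least $\sigma^2I/2$ when $z_t\ne0$. So the divergence of one perturbed transition from the unperturbed one is at most $\alpha(b^\top f_t)^2$, where $\alpha=4\varepsilon^2/\sigma^{2i}$. For small $c$ we have $\alpha\ell\le1/2$.

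Let $\mathcal K$ be the corresponding divergence for a whole rollout, and put $g=b^\top\mathbf G_ib\in[0,\ell]$. The chain rule, (F7) and the inequality $e^x\le1+2x$ on $[0,1]$ give
$$\mathcal K\le\alpha\,\mathbb E_vg\le\alpha\ell\big(\mathcal K+\log\mathbb E_0e^{g/\ell}\big)\le\tfrac12\mathcal K+2\alpha\lambda_i.$$
The laws $\mathbb P_v$ of the full data set therefore satisfy
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le4n_r\alpha\lambda_i=16c^2(n^i+L).\tag{18}$$

Choose a maximal $\varepsilon/2$-separated subset of the ball $\{\|v\|\le\varepsilon\}$ that contains zero. By a volume comparison it has at least $2^q$ points. Let $\mathcal E_v$ be the event that the estimate is at distance less than $\varepsilon/4$ from the parameter of system $v$. These events are disjoint.

Suppose that $\mathbb P_v(\mathcal E_v)\ge1-\delta$ for all these $v$. Then some $v\ne0$ has $\mathbb P_0(\mathcal E_v)\le2^{1-q}\delta$. By (F7),
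$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\ge\tfrac78\log(2^{q-1}/\delta)-\log2\ge c'(n^i+L)$$
for an absolute constant $c'>0$. This contradicts (18) when $c$ is small. ∎

## Appendix E. Proof of Theorem 4

**Part (i).** Let $y$ be a Gaussian vector with covariance at least $I/(2n)$ and $\mathbb E\|y\|^2\le3$. Let $F$ be a linear form ($i=1$) or a quadratic form ($i=2$) whose coefficient vector or symmetric matrix has Euclidean or Frobenius norm one. Then $\mathbb EF(y)^2\ge1/(2n^i)$.

Gaussian hypercontractivity gives $\mathbb EF(y)^4\le81(\mathbb EF(y)^2)^2$. By the Paley–Zygmund inequality, $F(y)^2\ge1/(4n^i)$ with probability at least $1/324$. Also $\mathbb P\{\|y\|^2>1944\}\le1/648$. Hence
$$\mathbb P\{F(y/\|y\|)^2\ge c/n^i\}\ge1/648.\tag{19}$$

Under (8), all $z_t$ are nonzero almost surely. For $t\ge1$, bound (19) applies to $x_t/\|x_t\|=y_{t-1}/\|y_{t-1}\|$, conditionally on $\mathcal F_{t-1}$. It also applies to $\varsigma_t$, which is a normalized $\mathcal N(0,I/m)$ vector.

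Put $f_t=w_t$ for $i=1$ and $f_t=\phi_t$ for $i=2$. A unit vector $b$ defines a form in the state and a form in the input, and one of them has norm at least $1/\sqrt2$. Let $\alpha$ and $\beta$ be their values at $x_t/\|x_t\|$ and $\varsigma_t$. Depending on $\iota_t$, the product $b^\top f_t$ equals $\alpha$ or $2^{-i/2}(\alpha+\beta)$. One of these two values has modulus at least $\max\{|\alpha|,|\beta|\}/3$. Thus $\mathbb P\{(b^\top f_t)^2\ge c/n^i\}\ge c$, and
$$\mathbb E\min\{b^\top\mathbf G_ib,\ c\ell/n^i\}\ge\sum_{t=1}^{\ell-1}\mathbb E\min\{(b^\top f_t)^2,\ c/n^i\}\ge\frac{c^2\ell}{2n^i}.$$
So Assumption 1 holds with $\gamma_i=c^2\ell/(2n^i)$ and $h_i=2/c$. Apply Theorem 2 with $\sigma^2=2/n$ and $\tau=\sqrt2\sigma^2$.

**Part (ii).** We use two families indexed by $\theta\in\mathbb R^D$. In both, $B=0$ and $\Sigma_B=I/n$.

- For $\Theta$, take $D=n$, $\Sigma_A=I/n$ and $f=x/\|z\|$. Let $A$ have first row $\theta^\top$ and all other rows zero. The system is in $\mathcal G$ if $\|\theta\|\le1$.
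- For $\Phi$, take $D=n(n+1)/2$, $\theta\in\mathbb S^n$ and $f=xx^\top/\|z\|^2$. Let $A=0$ and $\Sigma_A=n^{-1}(I+\sqrt n\,\theta)\otimes I_n$. The system is in $\mathcal G$ if $\sqrt n\|\theta\|_2\le1/2$.

Call $\theta$ admissible when it meets the stated condition. In both families, $\|f\|\le1$, and the spectral distance between two target parameters equals $\|\theta-\theta'\|$. In the second family, $y\sim\mathcal N(0,(1+\sqrt n\langle\theta,f\rangle)I/n)$. In both, the divergence of one transition between admissible parameters is at most
$$4D\langle\theta-\theta',f\rangle^2.\tag{20}$$

Let $\theta_\omega=\varepsilon\omega/\sqrt D$, with $\omega$ uniform on $\{\pm1\}^D$. A symmetric matrix with independent, centered, bounded entries has expected spectral norm at most $C\sqrt n$. Hence, when $\varepsilon$ is below a small absolute constant, $\theta_\omega$ is admissible with probability at least $15/16$. Both values of $\varepsilon$ used below are this small, because $T\ge Cn^2L$. Let $\mathbb P_\omega$ be the data law for admissible $\theta_\omega$, and put $\mathbb P_\omega=\mathbb P_0$ otherwise.

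*Dependence on dimension.* We use Assouad's argument, with $\varepsilon^2=D/(512T)$. Fix an admissible $\omega$. By (20) and the chain rule, the divergences of $\mathbb P_\omega$ from its admissible neighbors in the cube add up to at most $16\varepsilon^2T$. This holds for every adaptive experiment, since $\sum_kf_k^2\le1$ at each transition. By (F7), the total variation distance, averaged over all edges of the cube, is at most
$$\tfrac2{16}+\sqrt{8\varepsilon^2T/D}=\tfrac14.$$

Any estimate of $\omega$ therefore has an expected fraction at least $3/8$ of wrong signs. This fraction is at least $1/8$ with probability at least $1/4$. After removing the inadmissible points, the same event has probability at least $3/16>\delta$ under some admissible $\omega$. Round the given estimator to the nearest parameter in the family, which at most doubles its error. On this event the rounded error is at least $2\varepsilon/\sqrt8$, so the original error is at least $\varepsilon/\sqrt8$.

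*Dependence on confidence.* Take $\varepsilon^2=L/(64T)$. By (20), the average over the cube of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)$ is at most $4\varepsilon^2T$. By Markov's inequality, some admissible $\omega$ has divergence at most $8\varepsilon^2T=L/8$. By (F7), under one of $\mathbb P_0$ and $\mathbb P_\omega$, the error is at least $\varepsilon/2$ with probability at least $\frac14e^{-L/8}>\delta$.

The larger of the two lower bounds is at least $c\sqrt{(D+L)/T}$. ∎
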